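\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ph{\widehat{P}}
\def\Pt{\widetilde{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Weak Resilience in Collaborative Optimization:\\ How Many Agents Must Be Heard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report studies Byzantine fault-tolerant optimization when the agents' cost functions are unrelated to one another and the server hears from only a sample of the agents. For unrelated costs, Gupta and Vaidya proposed {\em weak resilience}: once $u$ non-faulty agents are left out, the total cost of the others at the output must not exceed the optimal total cost of all the non-faulty agents. Their algorithm reads all $n$ cost functions. Run on a sample, it can be arbitrarily bad for every agent outside the sample.

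We show that a sample nevertheless suffices, and we determine its size. For non-negative convex costs on $\R^d$ with $d\ge3$, up to $t$ faulty agents, and $t<u\le n/1000$, it is necessary and sufficient to contact
\[
\Theta\Big(\min\Big\{n,\; d\Big(\frac{n}{u-t}\Big)^{2}\ln\frac{2u}{u-t}\Big\}\Big)
\]
agents. No smoothness, Lipschitz, boundedness or similarity assumption is made, and quasi-convexity is enough for the algorithm. For costs with values in $[0,1]$, the same method attains the optimal excess cost without leaving out any agent. A special case is a proper agnostic learner for halfspaces whose rate is optimal at every noise level.
\end{abstract}

\section{Introduction}\label{sec:intro}

In collaborative optimization, agent $i\in\{1,\ldots,n\}$ holds a cost function $f_i:\R^d\to\R$, and the agents seek one point whose total cost is small. Up to $t$ agents may be Byzantine faulty, so only the costs of the others can be taken into account~\cite{su}. Gupta and Vaidya~\cite{gv} proved that the non-faulty total can be minimized exactly only when the costs are highly redundant. For {\em independent} costs they introduced weak resilience, and they achieved it for all non-negative costs. This guarantee is unusual in that it needs no bound on how much the agents differ.

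Their algorithm collects the cost function of every agent. In large systems, such as federated learning, the server reaches a small part of the population, and most of the agents who will use the output never take part. When the costs are independent and unbounded, it is not clear that anything can be promised to those agents. Indeed, the obvious approach fails even for $d=2$ and without faults. If the server minimizes the total cost of the sampled agents, with or without discarding some of them, then {\em each} unsampled agent may pay more than the optimal total of the whole population (Appendix~\ref{app:erm}).

This report gives an algorithm that does extend weak resilience from a sample to the whole population, and proves that no algorithm can use a smaller sample, up to a constant factor.

\subsection{System architecture}

We use the server-based architecture of~\cite{gv}. The server is trusted and may toss coins. When it {\em contacts} a non-faulty agent, it receives that agent's cost function. The faulty set has size at most $t$ and is fixed before the execution. The set of non-faulty agents is denoted by $S$.

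A faulty agent may report any function, and may report different functions at different times. The faulty agents know all the costs and the whole history, including who is contacted in the current round. They cannot predict the server's future coins. We count the agents contacted and place no limit on the server's computation.

\subsection{Weak resilience from a sample}

\begin{assumption}\label{asp}
Each cost $f_i:\R^d\to[0,\infty)$, $i\in S$, has closed convex sublevel sets. For every non-empty $T\subseteq S$, the function $\sum_{i\in T}f_i$ has a minimum point.
\end{assumption}

Every non-negative convex function on $\R^d$ has the first property, and the server replaces any report that lacks it by the zero function. The second property is the standing assumption of~\cite{gv}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{definition}[$(u,t,\gamma)$-weak resilience]\label{def}
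A point $\widehat x$ is {\em valid} if some $\widehat S\subseteq S$ with $|\widehat S|\ge|S|-u$ satisfies
\[
\sum_{i\in\widehat S}f_i(\widehat x)\le(1+\gamma)\min_{x\in\R^d}\sum_{i\in S}f_i(x).
\]
An algorithm is {\em $(u,t,\gamma)$-weak resilient with failure probability $\eta$} if its output is valid with probability at least $1-\eta$, for all costs satisfying Assumption~\ref{asp} and every behavior of up to $t$ faulty agents.
\end{definition}
\end{minipage}}
\medskip

The case $\gamma=0$ is the $(u,t)$-weak resilience of~\cite{gv}. Throughout, we write
\[
\delta=\frac tn,\qquad \alpha=\frac{u-t}{n}.
\]
The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. The main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $0\le t<u\le n/1000$ and $0\le\gamma\le(u-t)/u$. The least number of agents that must be contacted, in the worst case, to achieve $(u,t,\gamma)$-weak resilience with failure probability $1/10$ is
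\[
\Theta\Big(\min\Big\{n,\;\frac{d}{\alpha(\alpha+\gamma)}\,\ln\frac{2u}{u-t}\Big\}\Big).
\]
The upper bound takes at most three rounds. The lower bound holds for any number of rounds, and for piecewise-linear convex costs.
\end{theorem}

For $u\ge2t$, exact weak resilience thus takes $\Theta(\min\{n,\,dn^2/u^2\})$ agents, and a factor of $3/2$ in the cost reduces this to $\Theta(\min\{n,\,dn/u\})$. For fixed fractions $t/n<u/n$, the sample size does not grow with $n$. The logarithm is due to the faults alone, since it is a constant when $t=0$. Taking $u=t+1$ shows that the value $u=t$ achieved in~\cite{gv} requires $\Omega(n)$ agents.

\subsection{Prior Work}

{\bf Byzantine optimization.} Su and Vaidya~\cite{su} handle independent costs for $d=1$ by minimizing a reweighted total. In higher dimensions, the usual guarantees rest on approximate redundancy~\cite{liu} or on bounded dissimilarity of the gradients~\cite{allouah}. The analyses of Byzantine optimization with sampled agents in~\cite{subsample,malinovsky} also assume smoothness and bounded dissimilarity. We know of no earlier algorithm that is weak resilient for general convex costs and contacts $o(n)$ agents.

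\medskip\noindent
{\bf Stochastic convex optimization.} Without conditions such as Lipschitz continuity and a bounded domain, the expected cost cannot be approximately minimized from a sample, even for $d=1$~\cite[Chapter 12]{ssbd}. Under such conditions, minimizing the sample cost can still be far from the best method~\cite{ssss,feldman}. The case $t=0$ of Theorem~\ref{thm:main} shows that these conditions become unnecessary when the output is judged by weak resilience.

\medskip\noindent
{\bf Random convex constraints.} The closest results concern costs with values in $\{0,1\}$, that is, convex constraints. If some point satisfies all the constraints, a sample of size $m$ yields a point that violates an $O(d/m)$ fraction of them~\cite{clarkson,gw,cc}. Bousquet et al.~\cite{bhmz} used this kind of stability to obtain an optimal proper learner for halfspaces without noise. When some constraints must be violated, the sampling-and-discarding bound of Campi and Garatti~\cite{cg} loses a logarithmic factor. Such a loss is unavoidable for general compression schemes~\cite{hk} and, at small noise levels, for proper learning of general VC classes~\cite{hlz}. Theorem~\ref{thm:bounded} below removes it for convex constraints, and covers real-valued costs and faults.

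\medskip\noindent
{\bf Techniques.} Lemmas~\ref{lem:count} and~\ref{lem:sample} are known arguments, due to Clarkson and Shor~\cite{cs} (see also~\cite{matousek}) and to Bousquet et al.~\cite{bhmz}. Hopkins et al.~\cite{hklm} build a list of candidates from one sample and choose among them with another. Chaining with data-dependent increments appears in~\cite{ab}.

The difficulty here is that the costs admit no small cover, so ordinary chaining does not apply. Convexity provides only {\em one-sided} approximations of a point, namely points at which few agents are worse off. We use the fact that a one-sided approximation of a {\em minimum} is automatically two-sided. The server can test two-sided closeness despite the faults, and the sample is representative at all the points that pass the test.

\medskip\noindent
{\bf Outline of the report:} Section~\ref{sec:bounded} treats costs with values in $[0,1]$ and contains the main lemma. Section~\ref{sec:unbounded} treats general costs and proves the upper bound in Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:sum} summarizes the results.

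\section{The Case of Bounded Cost Functions}\label{sec:bounded}

A {\em draw} is a uniformly random agent, chosen independently of all other draws. In the analysis, the true cost of a faulty agent is defined to be the zero function. We write $P$ for the average over all $n$ agents, so that $Pf(x)=\frac1n\sum_{i\in S}f_i(x)$. We write $z_+=\max\{z,0\}$, and we set
\[
D=d+1+\lceil\ln(10/\eta)\rceil .
\]
Ten events of probability $e^{-D}$ have total probability at most $\eta$. For a sum $X$ of independent random variables in $[0,1]$, we use the Chernoff bounds
\begin{align}
&\Pr[X\ge v]\le2^{-v}\quad\text{if } v\ge6\,\E X,\label{c1}\\
&\Pr[X\ge\E X+v]\le e^{-v^2/(2\E X+v)},\qquad \Pr[X\le\E X-v]\le e^{-v^2/(2\E X)}.\label{c2}
\end{align}

Given closed convex sets $C_1,\ldots,C_k\subseteq\R^d$ and $I\subseteq[k]=\{1,\ldots,k\}$, let $\sel(I)$ be the point of least Euclidean norm in $\bigcap_{i\in I}C_i$. It is defined whenever this intersection is non-empty, and $\sel(\emptyset)=0$.

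\begin{lemma}\label{lem:count}
Let $\ell\ge1$. As $I$ ranges over the subsets of $[k]$ of size at least $k-\ell$, the point $\sel(I)$ takes at most $(e(1+\ell/D))^D$ values. If $h_1,\ldots,h_k\ge0$ have convex sublevel sets, the same bound holds for the number $\inf_x\max_{i\in I}h_i(x)$, which is taken to be $0$ for $I=\emptyset$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $C,C_1,\ldots,C_k$ be i.i.d.\ closed convex subsets of $\R^d$, where $k\ge2d$, and let $V(x)=\Pr[x\notin C]$. For $v\ge0$, the probability that $\sel([k])$ is defined and $V(\sel([k]))>v$ is at most $4^de^{-vk/4}$.
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas.

\subsection{Algorithm for finding candidates}\label{sub:cand}

A {\em loss} is a function $\R^d\to[0,1]$ with closed convex sublevel sets. In this subsection each agent has a true loss $\varphi_i$, which is zero for a faulty agent, and each report is a loss. The algorithm has parameters $a,b,\eps$ and an integer $B$, where
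\begin{equation}\label{eq:params}
0<b\le a\le1,\qquad B\ge2,\qquad \delta\le Ba,\qquad 0<\eps\le1/B .
\end{equation}
Here $a$ is the scale of the optimal loss, $\eps$ is the relative accuracy, and $b$ controls the size of the second sample. Let $J\ge1$ be the least integer with $B^{-J}\le\eps$. For $1\le j\le J$, put
\[
\eps_j=\max\{B^{-j},\eps\},\quad k_j=\Big\lceil\frac{D}{a\eps_j}\Big\rceil,\quad \ell_j=36DB^{j+1},\quad
\theta_j=\eps\Big(\frac32\Big)^{j-1},\quad w_j=\frac14\Big(\frac34\Big)^{j-1}.
\]
We have $\eps_J=\eps$ and $\eps_j\le B^{-\max\{1,j-1\}}$. Hence $k_j\ge2D$, $\theta_J\le3/(2B)$, and
\begin{equation}\label{eq:facts}
\eps\le\theta_j\le1,\qquad \sum_j\theta_j\le\frac5B,\qquad \theta_j\eps_j\le4\eps w_j,\qquad \sum_jw_j\le1 .
\end{equation}
Let $K=3000$, and let $K_1$ be a sufficiently large absolute constant.

\begin{itemize}
\item {\em Step 1}: Make $k_J$ draws. For draw $i$, choose an independent uniform $\tau_i\in(0,1)$, and let $C_i$ be the set on which the reported loss is at most $\tau_i$. For each $j$, form the list
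\[
Y_j=\{\sel(I):\ I\subseteq[k_j],\ |I|\ge k_j-\ell_j\}.
\]
A {\em chain} is a sequence $\mathbf y=(y_1,\ldots,y_J)\in Y_1\times\cdots\times Y_J$. Its {\em penalty} for a loss $\varphi$ is
\[
\pi_{\mathbf y}(\varphi)=\sum_{j=1}^J\theta_j\,|\varphi(y_j)-\varphi(y_{j-1})|,
\]
where $y_0$ is a formal point at which every loss equals $0$.

\item {\em Step 2}: After the reports of Step 1 have arrived, make $k'=\lceil K_1D\ln B/(\eps b)\rceil$ new draws. Call a chain {\em regular} if one can delete at most $(2\delta+b)k'$ of the new reports so that its penalties for the remaining ones sum to at most $K\eps ak'$.
\end{itemize}
The {\em candidates} are the last points $y_J$ of the regular chains.

Let $\Ph$ and $\Pt$ denote averages over the draws of Step 2, taken with the true losses and the reported losses respectively. The faulty agents cannot influence $\Ph$. Since their true losses are zero, $\Ph\le\Pt$ for all the non-negative quantities considered below.

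\begin{lemma}\label{lem:core}
Suppose that \eqref{eq:params} holds.
\begin{enumerate}
\item[(i)] Whatever the outcome of Step 1, with probability at least $1-B^{-12D}$, every candidate $y$ and every $q\in[0,1]$ satisfy
\[
\big|(P-\Ph)\min\{\varphi(y),q\}\big|\le2K\eps a+10\,(b+\delta/B)\,q .
\]
\item[(ii)] Suppose that $\inf_xP\varphi(x)\le2a$. With probability at least $1-5e^{-D}$, at most $(2\delta+b)k'$ draws of Step 2 are faulty, and some candidate $y^*$ satisfies
\[
P\varphi(y^*)\le\inf_xP\varphi(x)+11\eps a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part I: proof of (i).} Fix the outcome of Step 1. By Lemma~\ref{lem:count},
\[
|Y_j|\le(37eB^{j+1})^D\le B^{(j+8)D}.
\]
Call a point $y$ {\em tame} if $P\varphi(y)\le2KBa$. We first show that regular chains contain only tame points. Since $\theta_j\ge\eps$, we have $\varphi(y_j)\le\pi_{\mathbf y}(\varphi)/\eps$. Every point of a regular chain therefore satisfies
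\[
\Ph\varphi(y_j)\le\Pt\varphi(y_j)\le Ka+2\delta+b\le KBa .
\]
By \eqref{c2}, a fixed point that is not tame satisfies $\Ph\varphi(y)\le KBa$ with probability at most
\[
e^{-KBak'/4}\le B^{-K_1D/\eps}\le B^{-K_1D2^{J-1}}.
\]
The lists contain at most $B^{(J+9)D}$ points. So, for large $K_1$, all points of all regular chains are tame, except with probability $B^{-13D}$.

A {\em link of level $j$} is a pair of tame points $(y',y)\in Y_{j-1}\times Y_j$, where $Y_0=\{y_0\}$. For such a link and $v\in[0,1]$, define
\[
\Delta_v=\mathbf 1[\varphi(y)>v]-\mathbf 1[\varphi(y')>v],\qquad X_v=|(P-\Ph)\Delta_v|-\theta_j\Ph|\Delta_v| .
\]
For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$. Apply this with $z=\pm\theta_j\Delta_v/2$, and note that $\Delta_v^2=|\Delta_v|$. For a single draw and either sign, we obtain
\[
\E\exp\Big(\frac{\theta_j}2\big(\pm(P\Delta_v-\Delta_v)-\theta_j|\Delta_v|\big)\Big)\le e^{\pm\theta_jP\Delta_v/2}\Big(1\mp\frac{\theta_j}{2}P\Delta_v\Big)\le1 .
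\]
By independence and Markov's inequality,
\[
\Pr[X_v>bw_j]\le2e^{-\theta_jw_jbk'/2}\le2p_j^2,\qquad\text{where } p_j=B^{-K_1D(9/8)^{j-1}/16}.
\]
The variance of $\Ph\Delta_v$ is at most $P|\Delta_v|/k'$. Hence the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:link}
\E(X_v-bw_j)_+\le\E\Big[|(P-\Ph)\Delta_v|\,\mathbf 1[X_v>bw_j]\Big]\le p_j\sqrt{2P|\Delta_v|/k'} .
\end{equation}

Put $\sigma=\eps a/b$ and
\[
W=\sum_{j=1}^J\ \sum_{\text{links of level }j}\ \int_0^1\frac{(X_v-bw_j)_+}{v+\sigma}\,dv .
\]
For each link, $\int_0^1P|\Delta_v|\,dv=P|\varphi(y)-\varphi(y')|\le4KBa$. Also $\int_0^1(v+\sigma)^{-2}dv\le1/\sigma$. By \eqref{eq:link} and Cauchy--Schwarz, a link of level $j$ contributes at most $p_j\sqrt{8KBa/(\sigma k')}$ to $\E W$. Since $a/(\sigma k')=b/(\eps k')\le b^2$, for large $K_1$ we get
\[
\E W\le b\sqrt{8KB}\,\sum_{j\ge1}B^{2(j+8)D}p_j\le b\,B^{-13D}.
\]
Thus $W\le b$, except with probability $B^{-13D}$.

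Suppose that neither exceptional event occurs, and take any regular chain and any $q\in[0,1]$. Write $\min\{\varphi(y_J),q\}=\int_0^q\mathbf 1[\varphi(y_J)>v]\,dv$, and telescope the indicator along the links of the chain. For the link of level $j$, we have $\int_0^q|\Delta_v|\,dv\le\min\{q,|\varphi(y_j)-\varphi(y_{j-1})|\}$. Using \eqref{eq:facts},
\[
\big|(P-\Ph)\min\{\varphi(y_J),q\}\big|\le\Ph\min\{\pi_{\mathbf y},5q/B\}+bq+(q+\sigma)W .
\]
By regularity, the first term on the right is at most $K\eps a+(2\delta+b)\,5q/B$. The last term is at most $bq+\eps a$. This proves (i).

\medskip
{\bf Part II: proof of (ii).} Fix a point $x^\circ$ with
\begin{equation}\label{eq:nearopt}
P\varphi(x^\circ)\le\inf_xP\varphi(x)+\eps a\le3a .
\end{equation}
Let $I_j$ be the set of non-faulty draws $i\le k_j$ with $x^\circ\in C_i$, and let $y_j=\sel(I_j)$. The expected size of $[k_j]\setminus I_j$ is at most $(\delta+3a)k_j\le6DB^{j+1}$. By \eqref{c1}, $\mathbf y=(y_1,\ldots,y_J)$ is a chain, except with probability $\sum_j2^{-\ell_j}\le e^{-D}$.

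Replace $C_i$ by $\R^d$ whenever draw $i$ is faulty or $x^\circ\notin C_i$. The resulting sets are i.i.d., and $y_j$ is the point of least norm in the intersection of the first $k_j$ of them. Such a set misses a point $y$ exactly when $\varphi(x^\circ)\le\tau<\varphi(y)$. So Lemma~\ref{lem:sample} applies to
\[
e_j=P\big(\varphi(y_j)-\varphi(x^\circ)\big)_+ .
\]
It shows that $\xi_j=(k_je_j/4-d\ln4)_+$ satisfies $\Pr[\xi_j>v]\le e^{-v}$ for all $v\ge0$. By the choice of $k_j$,
\[
e_j\le a\eps_j(6+4\xi_j/D).
\]
Since $\E e^{\xi_j/2}\le2$, Jensen's inequality gives $\E\exp(\frac12\sum_jw_j\xi_j)\le2$. Hence, except with probability $2e^{-D}$, we have $\sum_jw_j\xi_j\le4D$ and $\xi_J\le D$. The second inequality gives $e_J\le10\eps a$, so $y^*=y_J$ has the required loss.

It remains to show that $\mathbf y$ is regular. Let $r_j=P|\varphi(y_j)-\varphi(x^\circ)|$, so that $r_0\le3a$. For $j\ge1$, the near-optimality \eqref{eq:nearopt} turns the one-sided bound on $e_j$ into a two-sided bound:
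\[
r_j=2e_j+P\varphi(x^\circ)-P\varphi(y_j)\le2e_j+\eps a\le a\eps_j(13+8\xi_j/D).
\]
By the triangle inequality and \eqref{eq:facts},
\[
P\pi_{\mathbf y}\le\theta_1r_0+\frac52\sum_{j=1}^J\theta_jr_j\le3\eps a+10\eps a\sum_{j=1}^Jw_j(13+8\xi_j/D)\le500\,\eps a .
\]
The chain $\mathbf y$ is determined before Step 2, and $\pi_{\mathbf y}\le3$. By \eqref{c1}, $\Ph\pi_{\mathbf y}\le K\eps a$ except with probability $e^{-D}$. By \eqref{c2}, at most $(2\delta+b)k'$ draws of Step 2 are faulty, except with probability $e^{-bk'/3}\le e^{-D}$. Deleting the faulty reports then shows that $\mathbf y$ is regular.
\end{proof}

\subsection{Optimal excess cost}

For bounded costs, Lemma~\ref{lem:core} gives a guarantee that leaves out no non-faulty agent.

\begin{theorem}\label{thm:bounded}
Suppose that the costs take values in $[0,1]$ and have closed convex sublevel sets. Let $L=\inf_xPf(x)$. There is an algorithm that makes at most $m$ draws, does not know $L$, and with probability at least $1-\eta$ outputs a point $\widehat x$ with
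\[
Pf(\widehat x)\le L+O\Big(\delta+\sqrt{\frac{LD}{m}}+\frac Dm\Big).
\]
\end{theorem}

\begin{proof}
We may assume that $m/D$ exceeds a large constant, since otherwise the bound is trivial. Reports that are not losses are replaced by zero.

The server first estimates $L$. It makes $k_0=\lfloor m/2\rfloor$ draws and forms sets $C_i$ as in Step 1. Let $\widehat\ell$ be the least number of these sets that miss a common point. Applying \eqref{c1} to a point with $Pf(x)\le L+1/k_0$ gives $\widehat\ell=O((L+\delta)k_0+D)$, except with probability $e^{-D}$.

We claim that also $L\le200(\widehat\ell+D)/k_0$, except with probability $e^{-D}$. We may assume that $Lk_0\ge200D$. Put $\ell=\lfloor Lk_0/100\rfloor$, and split the draws into $2\ell$ blocks of size at least $k_0/(4\ell)$. If $\widehat\ell\le\ell$, then the sets in some $\ell$ blocks have a common point. This remains so for the sets defined by the true costs, each of which misses any given point with probability greater than $L/2$. By Lemma~\ref{lem:sample} and a union bound over the choice of blocks,
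\[
\Pr[\widehat\ell\le\ell]\le4^{\ell}4^{d}e^{-Lk_0/32}\le e^{-D}.
\]
This proves the claim.

The server now runs the algorithm of Section~\ref{sub:cand} with $\varphi_i=f_i$ and
\[
B=2,\qquad a=\min\{1,\ \delta+K_3(\widehat\ell+D)/k_0\},\qquad \eps=\sqrt{K_2D/(am)},\qquad b=\eps a .
\]
The constant $K_2$ is large enough that $k_J+k'\le m/2$, and $K_3=\max\{200,4K_2\}$. Then \eqref{eq:params} holds, and $L\le a=O(L+\delta+D/m)$. The output $\widehat x$ is a candidate that minimizes $\Pt f$. Let $Z=O(\eps a+\delta)$ be the bound in Lemma~\ref{lem:core}(i) for $q=1$. With $y^*$ from Lemma~\ref{lem:core}(ii),
\[
Pf(\widehat x)\le\Pt f(\widehat x)+Z\le\Pt f(y^*)+Z\le\Ph f(y^*)+2\delta+b+Z\le L+O(\eps a+\delta).
\]
Since $\eps a=\sqrt{K_2aD/m}$, the stated bound follows. The failure probability is at most $8e^{-D}$.
\end{proof}

This proof uses only that the draws are i.i.d. It therefore applies to any distribution of costs, under the usual measurability conventions.

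\begin{corollary}\label{cor:half}
From $m$ i.i.d.\ examples in $\R^d\times\{-1,1\}$ one can find a halfspace whose classification error is, with probability at least $1-\eta$, at most $L+O(\sqrt{LD/m}+D/m)$. Here $L$ is the infimum of the errors of all halfspaces.
\end{corollary}

\begin{proof}
Give the example $(z,y)$ the cost $f(w,c)=\mathbf 1[y(\langle w,z\rangle+c)<1]$ on $\R^{d+1}$. Its sublevel sets are closed and convex, and $Pf(w,c)$ is at least the error of the halfspace $\{z:\langle w,z\rangle+c\ge0\}$. As $r\to\infty$, $Pf(rw,rc+\sqrt r)$ tends to that error. Hence $\inf Pf=L$, and Theorem~\ref{thm:bounded} applies with $\delta=0$.
\end{proof}

For constant $\eta$, this matches the classical minimax lower bound, which holds even for learners that may output any classifier~\cite[Chapter 14]{dgl}. The two sampling terms in Theorem~\ref{thm:bounded} are therefore optimal.

\section{The Case of Unbounded Cost Functions}\label{sec:unbounded}

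We now assume only Assumption~\ref{asp}. Let $x^*$ minimize $Pf$, and let $L=Pf(x^*)$. For $\beta\ge0$, define the {\em trimmed cost}
\begin{equation}\label{eq:trim}
R_\beta(x)=\int_0^\infty\big(P\,\mathbf 1[f(x)>v]-\beta\big)_+dv=\sup_{v\ge0}\big(P\min\{f(x),v\}-\beta v\big).
\end{equation}
The two expressions agree because $P\,\mathbf 1[f(x)>v]$ is non-increasing in $v$. The number $nR_{u/n}(x)$ is the total non-faulty cost at $x$ without its $u$ largest terms. So $x$ is valid exactly when $R_{\delta+\alpha}(x)\le(1+\gamma)L$. The first expression also shows that
\begin{equation}\label{eq:more}
R_{\beta+h}(x)\le(1-h)R_\beta(x)\qquad\text{for }0\le h\le1 .
\end{equation}

We turn a cost $f$ into a loss by choosing a {\em scale} $\lambda\ge0$:
\[
\varphi^\lambda=\min\{f/\lambda,1\}\quad\text{for }\lambda>0,\qquad \varphi^0=\mathbf 1[f>0].
\]
In both cases $\varphi^\lambda(x)=\Pr[f(x)>\lambda\tau]$ for a uniform $\tau\in(0,1)$. The server has no prior bound on the right scale, and the faulty agents can suggest wrong ones. It therefore keeps a short list of scales, and compares the resulting candidates by upper bounds on their trimmed costs.

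\subsection{Algorithm for $(u,t,\gamma)$-Weak Resilience}

Set
\[
a=b=\frac\alpha{100},\qquad B=2+\Big\lceil\frac\delta a\Big\rceil,\qquad \eps=\min\Big\{\frac1B,\frac{\alpha+\gamma}{20K}\Big\},\qquad \beta=\delta+25a .
\]
These values satisfy \eqref{eq:params}.

\begin{itemize}
\item {\em Pre-processing Step}: Make $k_0=\lceil16D/a\rceil$ draws. Let $h_i$ be the report of draw $i$, and choose independent uniform $\tau_i\in(0,1)$. For $I\subseteq[k_0]$, put $\lambda(I)=\inf_x\max_{i\in I}h_i(x)/\tau_i$. Let
\[
\Lambda=\{2\lambda(I):\ |I|\ge k_0-160BD\}.
\]
\item {\em Steps 1 and 2}: For each $\lambda\in\Lambda$, run the algorithm of Section~\ref{sub:cand} on the losses $\varphi^\lambda$. All these runs share the same draws.
\item {\em Step 3}: {\em Accept} a pair $(\lambda,y)$ if $y$ is a candidate for the scale $\lambda$ and $\Pt\varphi^\lambda(y)\le\beta$. Give it the score
\[
U(\lambda,y)=\lambda\Big(\max_{0\le q\le1}\big(\Pt\min\{\varphi^\lambda(y),q\}-\beta q\big)+2K\eps a\Big).
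\]
{\bf Output} the point $y$ of an accepted pair of least score, or $0$ if no pair is accepted.
\end{itemize}

\begin{lemma}\label{lem:scale}
We have $|\Lambda|\le B^{10D}$. With probability at least $1-2e^{-D}$, some $\lambda\in\Lambda$ satisfies
\[
\lambda\le2L/a\qquad\text{and}\qquad\inf_xP\varphi^\lambda(x)\le2a .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, $|\Lambda|\le(161eB)^D\le B^{10D}$.

Let $\lambda^*=L/a$, so that $P\varphi^{\lambda^*}(x^*)\le a$. Let $I^*$ be the set of non-faulty draws with $h_i(x^*)\le\lambda^*\tau_i$. Then $\lambda(I^*)\le\lambda^*$. The expected number of other draws is at most $(\delta+a)k_0\le26BD$. By \eqref{c1}, $2\lambda(I^*)\in\Lambda$ except with probability $e^{-D}$.

The function $\mu(\lambda)=\inf_xP\varphi^\lambda(x)$ is non-increasing. Let $\lambda_0=\inf\{\lambda\ge0:\mu(\lambda)\le2a\}$. We claim that $\mu(\lambda_0)\le2a$. If $\lambda_0>0$, this follows from $\varphi^{\lambda_0}\le(\lambda/\lambda_0)\varphi^\lambda$ for $\lambda>\lambda_0$. If $\lambda_0=0$, choose points $x_r$ with $P\varphi^{1/r}(x_r)\le2a+1/r$ for $r=1,2,\ldots$. Along a subsequence, the set $T=\{i\in S:f_i(x_r)<1/r\}$ is constant. Then $|S\setminus T|\le2an$ and $\inf\sum_{i\in T}f_i=0$. By Assumption~\ref{asp}, the agents in $T$ have a common zero, so $\mu(0)\le2a$.

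It now suffices to show that $2\lambda(I^*)\ge\lambda_0$, and we may assume that $\lambda_0>0$. Associate with draw $i$ the set $\{x:h_i(x)\le\lambda_0\tau_i/2\}$ if $i\in I^*$, and the set $\R^d$ otherwise. These sets are i.i.d. Each misses any given point with probability at least $\mu(\lambda_0/2)-a>a$. By Lemma~\ref{lem:sample}, their intersection is empty except with probability $4^de^{-ak_0/4}\le e^{-D}$. When it is empty, $\lambda(I^*)\ge\lambda_0/2$.
\end{proof}

\subsection{Weak Resilience Property}

\begin{theorem}\label{thm:upper}
Let $d\ge1$, $0\le t<u\le n$ and $0\le\gamma\le1$. The above algorithm is $(u,t,\gamma)$-weak resilient with failure probability $\eta$. The number of agents it contacts is
\[
O\Big(\Big(d+\ln\frac1\eta\Big)\Big(\frac1{\alpha(\alpha+\gamma)}+\frac\delta{\alpha^2}\Big)\ln\frac{2u}{u-t}\Big).
\]
\end{theorem}

\begin{proof}
The algorithm makes $k_0+k_J+k'=O(D\ln B/(\eps a))$ draws, and $B=O(u/(u-t))$. This gives the stated count.

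Consider the following events.
\begin{enumerate}
\item A scale $\lambda^\dagger\in\Lambda$ as in Lemma~\ref{lem:scale} exists, and the conclusion of Lemma~\ref{lem:core}(ii) holds for it. This scale is determined before Step 1, so that lemma applies.
\item The conclusion of Lemma~\ref{lem:core}(i) holds for all $\lambda\in\Lambda$. This fails with probability at most $B^{10D}B^{-12D}\le e^{-D}$.
\item At most $(\delta+a)k'$ draws of Step 2 are faulty. By \eqref{c2} and $\eps\le1/B$, this fails with probability at most $e^{-ak'/(2B+1)}\le e^{-D}$.
\end{enumerate}
All three hold with probability at least $1-9e^{-D}\ge1-\eta$, and we assume that they do. Since $b=a$, $\delta/B\le a$ and $2K\eps\le1$, every candidate $y$ for a scale $\lambda$ satisfies
\begin{equation}\label{eq:uc}
\big|(P-\Ph)\min\{\varphi^\lambda(y),q\}\big|\le2K\eps a+20aq\le21a\qquad\text{for all }q\in[0,1].
\end{equation}

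{\bf Every score is an upper bound.} Let $\beta'=\delta+50a=\delta+\alpha/2$. We show that $R_{\beta'}(y)\le U(\lambda,y)$ for every accepted pair. By \eqref{eq:uc} with $q=1$, we have $P\varphi^\lambda(y)\le\beta+21a\le\beta'$. If $\lambda=0$, this gives $R_{\beta'}(y)=0$.

If $\lambda>0$, the concave function $v\mapsto P\min\{f(y),v\}-\beta'v$ is zero at $v=0$ and non-positive at $v=\lambda$. So the supremum in \eqref{eq:trim} is attained at $v=\lambda q$ for some $q\in[0,1]$. By \eqref{eq:uc} and $\Ph\le\Pt$,
\[
R_{\beta'}(y)=\lambda\big(P\min\{\varphi^\lambda(y),q\}-\beta'q\big)\le\lambda\big(\Pt\min\{\varphi^\lambda(y),q\}-\beta q+2K\eps a\big)\le U(\lambda,y).
\]

{\bf Some score is small.} Write $\varphi=\varphi^{\lambda^\dagger}$, and let $y^*$ be the candidate given by Lemma~\ref{lem:core}(ii). Then $P\varphi(y^*)\le3a$. A faulty report contributes at most $q$ to a loss truncated at $q$. Hence, for all $q\in[0,1]$,
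\[
\Pt\min\{\varphi(y^*),q\}\le P\varphi(y^*)+2K\eps a+(\delta+21a)q .
\]
For $q=1$ the right side is at most $\beta$, so $(\lambda^\dagger,y^*)$ is accepted. Moreover, since $\lambda^\dagger P\varphi(x^*)\le L$ and $\lambda^\dagger\le2L/a$,
\[
U(\lambda^\dagger,y^*)\le\lambda^\dagger\big(P\varphi(x^*)+11\eps a+4K\eps a\big)\le(1+10K\eps)L .
\]

The output $\widehat x$ therefore satisfies $R_{\beta'}(\widehat x)\le(1+10K\eps)L$. By \eqref{eq:more},
\[
R_{\delta+\alpha}(\widehat x)\le\Big(1-\frac\alpha2\Big)\Big(1+\frac{\alpha+\gamma}2\Big)L\le(1+\gamma)L .
\]
Hence $\widehat x$ is valid.
\end{proof}

Suppose that $\gamma\le(u-t)/u=\alpha/(\alpha+\delta)$. Then $\alpha+\gamma\le2\alpha/(\alpha+\delta)$, so $\delta/\alpha^2\le2/(\alpha(\alpha+\gamma))$. The server may also contact all $n$ agents and use the algorithm of~\cite[Theorem 2]{gv}.\footnote{Among the sets of $n-t$ reports whose sum has a minimum point, it picks one with the least minimum value and outputs such a point. Some set of non-faulty reports qualifies, so this value is at most $nL$. At most $t$ non-faulty agents lie outside the chosen set.} Together, these two options prove the upper bound in Theorem~\ref{thm:main}.

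\section{Necessity of the Sample Size}\label{sec:lower}

Assume the hypotheses of Theorem~\ref{thm:main}. Fix an algorithm that is $(u,t,\gamma)$-weak resilient with failure probability $1/10$ and contacts at most $m$ agents.

Both constructions below assign a report to every agent, and specify two executions that differ only in which agents are faulty. The server sees the same reports in both. So, with probability at least $8/10$, its output is valid in both executions at once.

At least $n/2$ of the agents are {\em ordinary}. They are non-faulty in both executions, and their costs are i.i.d.\ given a hidden parameter. The other reports do not depend on this parameter. However the server chooses whom to contact, its view can thus be simulated from $m$ i.i.d.\ ordinary costs. We write $A(x)$ for the average cost of the ordinary agents, and $\bar A(x)$ for its expectation given the hidden parameter. All the costs are non-negative, convex and piecewise linear, so Assumption~\ref{asp} holds. Put
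\[
T=\frac1{\alpha(\alpha+\gamma)},\qquad \zeta=\min\{1,100(\alpha+\gamma)\},\qquad \rho=\frac{100\alpha}\zeta\le1 .
\]
Then $\rho\zeta=100\alpha$ and $\rho\zeta^2=\Theta(1/T)$. Let $K_4$ be a sufficiently large absolute constant. The last step of each proof below is a standard argument, due to Assouad and to Fano respectively~\cite{tsybakov}.

\subsection{Dependence on the dimension and the accuracy}

In the first construction, the faulty agents force the server to waste $t$ of the $u$ agents that it may leave out.

\begin{lemma}\label{lem:lowA}
If $r$ is an integer with $1\le r\le d-1$ and $n\ge K_4rT$, then $m=\Omega(rT)$. This remains true if $\alpha$ is replaced by any number in $[(u-t)/n,\,1/100]$.
\end{lemma}

\begin{proof}
The costs depend only on coordinates $(z,y)\in\R\times\R^r$. There are $t$ agents who report $5n|z|$ and $t$ agents who report $5n|z-1|$. One of these two groups is faulty in each execution. The other $n-2t$ agents are ordinary.

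The hidden parameter $\omega$ is uniform in $\{0,1\}^r$. An ordinary agent has cost zero with probability $1-\rho$. Otherwise its cost is $|y_j-\xi|$, where $j\in[r]$ is uniform and the bit $\xi$ equals $\omega_j$ with probability $(1+\zeta)/2$. For $y\in[0,1]^r$,
\[
\bar A(y)=\frac{\rho(1-\zeta)}2+\frac{\rho\zeta}r\,\|y-\omega\|_1 .
\]
Let $Z$ be the sum, over the $2r$ pairs $(j,\xi)$, of the absolute difference between the frequency of the pair among the ordinary agents and its probability. Then $|A-\bar A|\le Z$ on $[0,1]^r$, and $\E Z\le\sqrt{4r\rho/n}$ by Cauchy--Schwarz. For large $K_4$, we thus have $3Z\le\rho\zeta/100$ with probability at least $19/20$.

Suppose that this holds and that the output $(z,y)$ is valid in both executions. These events have joint probability at least $3/4$. Clip $y$ to $[0,1]^r$, which increases no cost. The optimal total is at most $n$ in both executions. In one of them, $t$ non-faulty agents have cost above $2n$ and must be left out. So at most $\alpha n$ ordinary agents are left out, and each has cost at most $1$. This gives $A(y)\le(1+\gamma)A(\omega)+2\alpha$, and hence
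\[
\frac{\rho\zeta}r\,\|y-\omega\|_1\le\frac{\gamma\rho(1-\zeta)}2+2\alpha+3Z\le\frac{\rho\zeta}{25}.
\]
Rounding $y$ therefore yields an estimate of $\omega$ whose expected fraction of wrong bits is at most $1/4+2/25<1/3$.

If two values of $\omega$ differ in one bit, the corresponding laws of an ordinary cost have Hellinger affinity $1-\frac\rho r(1-\sqrt{1-\zeta^2})\ge1-\rho\zeta^2/r$. The laws of $m$ costs then have total variation distance at most $\sqrt{2m\rho\zeta^2/r}$. So each bit is estimated wrongly with probability at least $\frac12(1-\sqrt{2m\rho\zeta^2/r})$. It follows that $m\ge r/(18\rho\zeta^2)$.
\end{proof}

\subsection{Dependence on the faults}

In the second construction, the faults also confine the output to the edges of a polytope with very many vertices. Convexity does not relate the costs at different vertices, so the server must find the best vertex without any help from the geometry.

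\begin{lemma}\label{lem:lowB}
Let $s=u-t$, and suppose that $s\ge d$ and $t\ge1000s$. Let $r=\lfloor(d-1)/2\rfloor$ and $N=\lfloor t/(3s)\rfloor$. If $Q$ is an integer with $4\le Q\le(N/4)^{r/2}$ and $n\ge K_4T\ln Q$, then $m=\Omega(T\ln Q)$.
\end{lemma}

\begin{proof}
Here $\alpha,\gamma\le1/1000$, so $\zeta=100(\alpha+\gamma)\le1/5$.

\medskip
{\bf The polytope.} A word in $[N]^r$ agrees in more than $r/2$ positions with at most $2^rN^{r/2}$ words. We can therefore greedily choose words $c_1,\ldots,c_Q$ of which any two agree in at most $r/2$ positions. Let $v_1,\ldots,v_N$ be distinct unit vectors in $\R^2$. Use coordinates $(z,y)$, where $z\in\R$ and $y=(y_1,\ldots,y_r)\in(\R^2)^r$, and ignore any remaining coordinate. Define
\[
\nu_k=r^{-1/2}(v_{c_k(1)},\ldots,v_{c_k(r)}),\qquad p_k=(1,\nu_k),\qquad \Pi=\conv\{0,p_1,\ldots,p_Q\}.
\]
For $j\in[r]$ and $l\in[N]$, the linear function $z-\sqrt r\,\langle v_l,y_j\rangle$ is non-negative on $\Pi$. It vanishes exactly on the face
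\[
\Pi_{j,l}=\conv\big(\{0\}\cup\{p_k:c_k(j)=l\}\big).
\]

{\bf The reports.} Let $g=\lfloor2s/r\rfloor+1$, so that $2s<rg\le3s$. The large number $M$ is fixed below.
\begin{itemize}
\item A {\em guard} of a face reports $M$ times the $\ell_\infty$ distance to that face. For each pair $(j,l)$ there are $g$ guards of $\Pi_{j,l}$. There are $t-r(N-1)g\ge0$ further guards of the face $\{0\}$. This makes $t+rg$ guards, and each $p_k$ lies outside the faces of exactly $t$ of them.
\item There are $t$ {\em anchors}, who report $M|z-1|$.
\item The remaining agents, at least $n/2$ in number, are ordinary. The hidden parameter $k^*$ is uniform in $[Q]$. An ordinary agent has cost zero with probability $1-\rho$. Otherwise it takes independent bits $\xi_1,\ldots,\xi_Q$, where $\xi_{k^*}$ has mean $\frac12-\zeta$ and the others have mean $\frac12$. With $\kappa=\max_{k\ne k'}\langle\nu_k,\nu_{k'}\rangle<1$, its cost is
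\[
\frac{1-\zeta}2\,(1-z)_++\sum_{k=1}^Q\xi_k\,\frac{(\langle\nu_k,y\rangle-\kappa z)_+}{1-\kappa}.
\]
\end{itemize}
At a point $zp_k$ with $0\le z\le1$, this cost equals $(1-z)(1-\zeta)/2+z\xi_k\in[0,1]$. So $A$ and $\bar A$ are affine on each edge $[0,p_k]$, and
\begin{equation}\label{eq:values}
\bar A(p_{k^*})=\rho\Big(\frac12-\zeta\Big),\qquad \bar A(0)=\rho\Big(\frac12-\frac\zeta2\Big),\qquad \bar A(p_k)=\frac\rho2\quad(k\ne k^*).
\end{equation}
Apply \eqref{c2} at the $Q+1$ vertices. For large $K_4$, with probability at least $19/20$ we have $|A-\bar A|\le\rho\zeta/30$ on all these edges.

In execution $E_1$, the faulty agents are the $t$ guards whose faces miss $p_{k^*}$. In execution $E_2$, they are the anchors. All non-faulty guards and anchors have cost zero at $p_{k^*}$ in $E_1$, and at $0$ in $E_2$. In particular, both optimal totals are at most $n$, so a valid output must leave out every non-faulty agent whose cost exceeds $2n$.

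\medskip
{\bf A valid output reveals $k^*$.} With probability at least $3/4$, the above bound on $|A-\bar A|$ holds and the output $\widehat x$ is valid in both executions. Assume that this is so.

In $E_2$, at least $t+rg-u>rg/2$ guards are not left out. The faces of these guards share at most one of the points $p_k$, because two of the words agree in at most $r/2$ positions. The intersection of these faces therefore lies in a single edge $[0,p_k]$. The output is within distance $2n/M$ of each of them. There are finitely many families of faces, and the faces are compact. So, for any $\epsilon_0>0$, all sufficiently large $M$ force $\widehat x$ to be within $\epsilon_0$ of a point $zp_k$ with $0\le z\le1$.

We take $\epsilon_0$ small and then $M$ large, independently of the random choices, so that the following hold.
\begin{itemize}
\item Moving from $\widehat x$ to $zp_k$ changes each ordinary cost by at most $1/n$.
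\item If $z\le1/2$, every anchor has cost above $2n$ at $\widehat x$.
\item If $z>1/2$, every guard whose face misses $p_k$ has cost above $2n$ at $\widehat x$.
\item The $\epsilon_0$-neighborhoods of the $Q$ segments $[p_k/2,p_k]$ are disjoint.
\end{itemize}

Suppose that $z\le1/2$ or $k\ne k^*$. If $z\le1/2$, consider $E_1$ and put $x'=p_{k^*}$. Otherwise, consider $E_2$ and put $x'=0$. In the chosen execution, $t$ non-faulty anchors or guards are left out, so at most $s$ ordinary agents are. Validity then gives
\[
A(zp_k)\le(1+\gamma)A(x')+\frac{s+1}{n/2}\le(1+\gamma)A(x')+4\alpha .
\]
Consequently,
\[
\bar A(zp_k)-\bar A(x')\le\frac{\gamma\rho}2+4\alpha+\frac{\rho\zeta}{10}<\frac{\rho\zeta}4 .
\]
But \eqref{eq:values} shows that the left side is at least $\rho\zeta/4$ in both cases. Hence $z>1/2$ and $k=k^*$. Thus $k^*$ can be read from $\widehat x$ with probability at least $3/4$.

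For each $k^*$, the law of an ordinary cost has Kullback--Leibler divergence at most $4\rho\zeta^2$ from the law in which all the bits are unbiased. Fano's inequality now gives $\frac34\ln Q\le4m\rho\zeta^2+\ln2$. Since $Q\ge4$, we get $m\ge\ln Q/(16\rho\zeta^2)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
At least one agent must be contacted, so we may assume that $n\ge10^4K_4$. If $n<K_4T$, increase $\alpha$ until $n=K_4T$. The new value is at most $\sqrt{K_4/n}\le1/100$, and Lemma~\ref{lem:lowA} with $r=1$ gives $m=\Omega(n)$. Otherwise, apply that lemma with $r=\min\{d-1,\lfloor n/(K_4T)\rfloor\}$. In either case,
\[
m=\Omega(\min\{n,dT\}).
\]
This is the required bound if $t<1000(u-t)$, since the logarithm is then bounded. It is also the required bound if $u-t<d$ or $n<K_4T\ln4$, since then $dT=\Omega(n)$.

In the remaining case, apply Lemma~\ref{lem:lowB} with the largest admissible $Q$. For the values of $r$ and $N$ in that lemma, $\frac r2\ln\frac N4=\Omega(d\ln\frac{2u}{u-t})$. Therefore $m=\Omega(\min\{n,\,dT\ln\frac{2u}{u-t}\})$.
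\end{proof}

\section{Summary of the Results}\label{sec:sum}

\begin{itemize}
\item {\bf For unbounded cost functions:} We determined, up to a constant factor, how many agents must be contacted for weak resilience. For fixed fractions $t/n<u/n$, the number is linear in $d$ and does not grow with $n$. It does not depend on any bound on the costs or on their dissimilarity.
\item {\bf For bounded cost functions:} With $m$ draws, the excess cost is $O(t/n+\sqrt{LD/m}+D/m)$, and no non-faulty agent is left out. This gives optimal proper agnostic learning of halfspaces.
\end{itemize}

These results concern information, and the algorithms are not polynomial-time in $d$. The related problem of trimmed least squares is NP-hard to approximate even when a constant factor more terms may be discarded~\cite{psz}. For $d\le2$, or for $\gamma>(u-t)/u$, Theorem~\ref{thm:upper} still applies, but we do not claim that it is tight.

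\appendix

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:sample}}\label{app:lemmas}

Let $F$ be a function defined on subsets of $[k]$. Call $H\subseteq I$ a {\em core} of $I$ if $F(I')=F(I)$ whenever $H\subseteq I'\subseteq I$.

For $F=\sel$, every $I$ for which $y=\sel(I)$ is defined has a core of size at most $d$. If $y=0$, the empty set is a core. Otherwise, the sets $C_i$, $i\in I$, have no common point in the open ball $\{x:\|x\|<\|y\|\}$. By Helly's theorem, at most $d$ of them already have no common point in this ball. Their indices form a core, because the point of least norm in a closed convex set is unique.

For $F(I)=\inf_x\max_{i\in I}h_i(x)$, every $I$ has a core of size at most $d+1$. If $F(I)=0$, the empty set is a core. Otherwise, for each $v<F(I)$ the sets $\{h_i\le v\}$, $i\in I$, have no common point. By Helly's theorem, some $H\subseteq I$ with $|H|\le d+1$ has $F(H)\ge v$. There are finitely many subsets $H$, so one of them has $F(H)=F(I)$. Since $F$ is monotone, it is a core.

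\begin{proof}[Proof of Lemma~\ref{lem:count}]
For each value of $F$, choose a set $I$ of size at least $k-\ell$ that gives this value, and a core $H$ of $I$ with $|H|\le D$. Let $I'$ contain each element of $[k]$ independently with probability $p=D/(D+\ell)$. The events $H\subseteq I'\subseteq I$ for different values are disjoint, since each of them determines $F(I')$. Each has probability at least
\[
p^D(1-p)^\ell\ge(e(1+\ell/D))^{-D}.
\]
The bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Split $[k]$ into $2d$ blocks of size at least $k/(4d)$. If $y=\sel([k])$ is defined, then some union $I$ of $d$ blocks contains a core of $[k]$. For this union, $\sel(I)=y$, and $y$ lies in all the sets $C_i$ with $i\notin I$.

Now fix a union $I$ of $d$ blocks. There are at least $k/4$ sets outside it, and they are independent of $\sel(I)$. So the probability that $V(\sel(I))>v$ and $\sel(I)$ lies in all of them is at most $e^{-vk/4}$. There are at most $4^d$ choices of $I$.
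\end{proof}

\section{Minimizing the Sampled Costs is Not Weak Resilient}\label{app:erm}

The algorithm of~\cite{gv}, run on a sample, outputs a minimum point of the sum of some of the sampled costs. The following example, in the spirit of~\cite{ssss,feldman}, defeats every rule of this kind.

\begin{lemma}
For all $1\le m<n$ there are non-negative convex costs $f_1,\ldots,f_n$ on $\R^2$, satisfying Assumption~\ref{asp}, with the following property. For every non-empty multiset $T$ of at most $m$ agents, $\sum_{i\in T}f_i$ has a unique minimum point $v_T$, and
\[
f_j(v_T)>2\min_x\sum_{i=1}^nf_i(x)\qquad\text{for every }j\notin T.
\]
\end{lemma}

\begin{proof}
Choose $r_1,\ldots,r_n\in(0,1)$ linearly independent over the rationals, and let $g_i=\frac12(1,r_i)$. Put $G_T=\sum_{i\in T}g_i$ and $v_T=G_T/\|G_T\|$. The slope of $v_T$ determines which agents occur in $T$. Let $C_i$ be the convex hull of $0$ and the points $v_T$ with $i\in T$. These points lie on the unit circle, so $v_T\notin C_j$ whenever $j\notin T$. For $M>1$, define
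\[
f_i(x)=1-\langle g_i,x\rangle+M\dist(x,C_i).
\]
Since $\dist(x,C_i)\ge(\|x\|-1)_+$, each $f_i$ is non-negative, convex and coercive. Moreover,
\[
\sum_{i\in T}f_i(x)\ge|T|-\langle G_T,x\rangle+M|T|\,(\|x\|-1)_+ .
\]
The right side has the unique minimum point $v_T$, and equality holds there. Finally, $\sum_{i=1}^nf_i(0)=n$, while $f_j(v_T)\ge M\dist(v_T,C_j)>2n$ for all $j\notin T$ once $M$ is large.
\end{proof}

\end{document}
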